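# A Short Proof of $\sqrt K$ Regret for Private RL with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm `Priv-LazyGOLF` was recently shown to be jointly differentially private with $\widetilde O(\sqrt K)$ regret over $K$ episodes, for finite Bellman-complete classes of bounded point-mass Bellman–Eluder dimension. We give a simpler proof of this theorem, keeping the algorithm, its parameters and its assumptions unchanged. The main step is a random thinning argument: one use of Markov's inequality shows that the point-mass dimension controls squared errors under any sequence of distributions. The analysis can then work directly with the policies' occupancy measures. It needs no partition into independent subsequences, no concentration over episode intervals, no subadditivity of the empirical loss, and no second martingale argument for the regret. The explicit bounds also improve slightly.

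## 1 Introduction

A reinforcement learning (RL) system that serves one user per episode can leak that user's data through the policies it deploys later. *Joint differential privacy* (JDP) limits this leakage while still allowing personalized actions (Kearns et al., 2014; Vietri et al., 2020).

Under general function approximation, He & Zhou (2026) obtained $\widetilde O(K^{3/5})$ regret with JDP, assuming coverability. Anonymous (2026, Theorem 5.1) then reached $\widetilde O(\sqrt K)$ with `Priv-LazyGOLF`, assuming bounded point-mass Bellman–Eluder dimension. That dimension concerns sequences of points, whereas regret concerns expectations under policies. The original proof therefore works on the visited points, runs a combinatorial argument there, and returns to expectations by a further concentration step. This raises a question:

*Can the point-mass dimension be applied directly to the expectations that define regret?*

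We show that it can, and that doing so also removes the combinatorial argument. Our contributions are as follows.

1. **An eluder bound by random thinning.** Lemma 4.1 bounds cumulative squared error along any sequence of distributions by the point-mass dimension. Its proof samples a single eluder sequence and bounds its expected length from below.

2. **A simpler proof of $\sqrt K$ regret under JDP.** Theorem 5.1 recovers the main theorem of Anonymous (2026) in full. Once the noisy scores are accurate, the switching and regret bounds both follow deterministically. Beyond elementary facts, the only result we use without proof is the advanced composition theorem.

### 1.1 Related Work

**Private RL and rare switching.** The algorithm and theorem are due to Anonymous (2026), whose proof is the only earlier one we know. It builds on `GOLF` (Jin et al., 2021) and its rarely switching version (Xiong et al., 2024). From these works we keep the use of optimism and the idea of charging each switch to newly accumulated squared error. Our privacy argument and our treatment of the switching cap follow Anonymous (2026). Private rare switching in linear models is studied by Zhou (2026a;b).

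**Eluder arguments.** The usual potential bound distributes points among independent subsequences and then sorts the errors (Russo & Van Roy, 2013; Jin et al., 2021; Foster & Rakhlin, 2023). Such partitions remain in use in recent work (Pedramfar & Ravanbakhsh, 2026). Working with occupancy measures is standard when the dimension is itself defined on those measures (Jin et al., 2021; Bakhtiari et al., 2025), but that is a different assumption from the one here. The closest passage from points to distributions that we know is Foster et al. (2020, Theorem 2.10), which bounds the disagreement coefficient of a single distribution by the eluder dimension. Our argument is an instance of the classical deletion method (Alon & Spencer, 2016, Chapter 3). We have not seen that method used for the eluder potential bound.

## 2 Preliminaries

### 2.1 Online RL with General Function Approximation

**MDP and regret.** An episodic MDP has horizon $H$, a fixed public initial state $s_1$, and rewards $r_h\ge0$ with $\sum_h r_h\le1$. Write $J(\pi)$ for the expected return of $\pi$, $\pi^\star$ for an optimal policy, and $Q^\star$ for the optimal action-value function. In episode $k$ the learner runs $\pi^k$ and observes $(x_h^k,r_h^k,s_{h+1}^k)_{h\le H}$, where $x_h^k=(s_h^k,a_h^k)$. Its regret is
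$$\mathsf{Reg}(K)=\sum_{k=1}^K\big(J(\pi^\star)-J(\pi^k)\big).$$

**Function class.** Let $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$, where each $\mathcal F_h$ is a finite set of maps $\mathcal S\times\mathcal A\to[0,1]$. Put $\mathcal F_{H+1}=\{0\}$, $N=|\mathcal F|$ and $F=\max_h|\mathcal F_h|$. Let $\pi_f$ be the greedy policy of $f$, with fixed tie-breaking. Define
$$V_q(s)=\max_a q(s,a),\qquad [\mathcal T_hq](x)=\mathbb E[r_h+V_q(s_{h+1})\mid x_h=x],\qquad e_h(f)=f_h-\mathcal T_hf_{h+1}.$$

**Assumption 2.1** (Bellman completeness)**.** For all $h\in[H]$ and $q\in\mathcal F_{h+1}$, we have $\mathcal T_hq\in\mathcal F_h$.

It follows that $|e_h(f)|\le1$. Backward induction gives $Q^\star\in\mathcal F$, and $e_h(Q^\star)=0$ by the Bellman equation.

**Definition 2.2** (Point-mass Bellman–Eluder dimension)**.** State–action pairs $x_1,\dots,x_n$ form an *$\eta$-eluder sequence at stage $h$* if each $j\in[n]$ has a witness $\phi\in\{e_h(f):f\in\mathcal F\}$ with
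$$\sum_{i<j}\phi(x_i)^2\le\eta^2<\phi(x_j)^2 .$$
Let $d$ be the largest length of such a sequence over all $h$ and all $\eta\ge K^{-1/2}$, or $1$ if that length is zero.

This is the quantity $1\vee\dim_{\mathsf{BE}}(\mathcal F,D_\Delta,K^{-1/2})$ of Anonymous (2026).

### 2.2 Joint Differential Privacy in RL

Episode $k$ serves a user whose record $u_k$ determines the responses to the learner's actions. Thus trajectory $k$ is a function of $u_k$ and $\pi^k$. Any independent randomness on the user's side can be fixed during the privacy proof and averaged out afterwards.

**Definition 2.3** (JDP; Vietri et al., 2020)**.** Let $\mathcal M_{-j}(U)$ be the learner's output on the user sequence $U$, including its final policy but omitting the actions given to user $j$. The learner is $(\varepsilon,\delta)$-JDP if
$$\mathbb P(\mathcal M_{-j}(U)\in E)\le e^\varepsilon\,\mathbb P(\mathcal M_{-j}(U')\in E)+\delta$$
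for all $j$, all events $E$, and all $U,U'$ that differ only in user $j$. Ordinary $(\varepsilon,\delta)$-DP is the same inequality for a mechanism's entire output.

## 3 The Priv-LazyGOLF Algorithm

We restate Algorithm 2 of Anonymous (2026). It scores a hypothesis by its empirical excess loss:
$$\widehat L_{h,t}(u;q)=\sum_{i\le t}\big(u(x_h^i)-r_h^i-V_q(s_{h+1}^i)\big)^2,$$
$$\widehat{\mathcal E}_t(f)=\max_{h\in[H]}\Big[\widehat L_{h,t}(f_h;f_{h+1})-\min_{u\in\mathcal F_h}\widehat L_{h,t}(u;f_{h+1})\Big].\tag{1}$$

**Parameters.** Take $\varepsilon\in(0,1]$, $\alpha,\delta\in(0,1/2)$ and a public bound $d_{\max}\ge d$. Let $c_0\ge64$ be a universal constant, as in the original proof. Set
$$\Lambda_K=\lceil\log_2(2K)\rceil,\quad M=\lceil64d_{\max}H\Lambda_K\rceil,\quad L=2M-1,\quad \Delta=8,\quad \varepsilon_0=\frac{\varepsilon}{4\sqrt{2L\log(2/\delta)}},$$
$$\beta=c_0\Big[\log\frac{24HK^2F^2}{\alpha}+1\Big],\qquad \omega=\frac{4\Delta}{\varepsilon_0}\log\frac{3L(K+N+1)}{\alpha},\qquad\Gamma=\beta+4\omega .$$
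The two thresholds are $\widetilde\beta_{\mathsf{fit}}=\beta+2\omega$ and $\widetilde\beta_{\mathsf{switch}}=16\Gamma$.

**AboveThreshold.** A call with threshold $T$ draws $Z_0\sim\mathrm{Lap}(2\Delta/\varepsilon_0)$. For each query value $q_i$ it draws a fresh $Z_i\sim\mathrm{Lap}(4\Delta/\varepsilon_0)$. If $q_i+Z_i\ge T+Z_0$, it answers $\top$ and ends. Otherwise it answers $\bot$ and continues.

> **Algorithm 1: `Priv-LazyGOLF`**
>
> List $\mathcal F$ as $f^{(1)},\dots,f^{(N)}$ in a fixed order of nonincreasing $V_{f_1}(s_1)$. Set $f=f^{(1)}$ and $m=0$. Open a *trigger* call with threshold $\widetilde\beta_{\mathsf{switch}}$.
>
> For $k=1,\dots,K$:
> 1. Put $f^k=f$ and run $\pi^k=\pi_f$.
> 2. If $m<M$, send $\widehat{\mathcal E}_k(f)$ to the trigger. If it answers $\top$ (it *fires*), increase $m$ by one.
> 3. If it fired, $m<M$ and $k<K$, run a *selector* call with threshold $-\widetilde\beta_{\mathsf{fit}}$ on $-\widehat{\mathcal E}_k(f^{(1)}),\dots,-\widehat{\mathcal E}_k(f^{(N)})$. Replace $f$ by the hypothesis that receives $\top$ (is *accepted*), or by $f^{(1)}$ if none does. Then open a new trigger call.

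An *epoch* is the set of episodes covered by one trigger call. Every execution makes at most $1+2(M-1)=L$ calls.

## 4 Our Approach: Random Thinning

Suppose each residual $\phi_k$ has total squared error at most $B$ under the earlier distributions. An eluder sequence requires this error to be at most $\eta^2$, which may be far smaller than $B$. We close the gap by keeping only an $\eta^2/(2B)$ fraction of the indices at random.

**Lemma 4.1** (Thinning)**.** *Let $n\le K$ and $B\ge1$. Let $\phi_1,\dots,\phi_n$ be stage-$h$ residuals of members of $\mathcal F$, and let $\mu_1,\dots,\mu_n$ be probability measures on $\mathcal S\times\mathcal A$. If $\sum_{i<k}\mathbb E_{\mu_i}[\phi_k^2]\le B$ for every $k\le n$, then*
$$\sum_{k\le n}\mathbb E_{\mu_k}[\phi_k^2]\le4dB\Lambda_K .$$

*Proof.* Fix $\lambda\in[1/K,1]$ and put $p=\lambda/(2B)$. Draw $x_k\sim\mu_k$ and $b_k\sim\mathrm{Bernoulli}(p)$, all independently. Say that $k$ *survives* if
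$$b_k=1,\qquad \phi_k(x_k)^2>\lambda,\qquad \sum_{i<k}b_i\,\phi_k(x_i)^2\le\lambda .$$
These three events are independent. The last sum has mean at most $pB=\lambda/2$, so the third event has probability at least $1/2$ by Markov's inequality.

The surviving points, taken in order, form a $\sqrt\lambda$-eluder sequence with witnesses $\phi_k$. Hence at most $d$ indices survive, and taking expectations gives
$$\frac{\lambda}{4B}\sum_{k\le n}\mu_k(\phi_k^2>\lambda)\le d .$$
Since $\phi_k^2\le1$,
$$\sum_{k\le n}\mathbb E_{\mu_k}[\phi_k^2]=\int_0^1\sum_{k\le n}\mu_k(\phi_k^2>\lambda)\,\mathrm d\lambda\le\frac nK+4dB\log K\le4dB\Lambda_K.\qquad\square$$

The lemma is a deterministic statement, and its samples exist only inside the proof. It therefore applies on each run of the algorithm, however adaptively that run chose the functions and measures.

## 5 Theoretical Guarantees

**Theorem 5.1.** *Suppose Assumption 2.1 holds and the parameters are those of Section 3. Then `Priv-LazyGOLF` is $(\varepsilon,\delta)$-JDP. With probability at least $1-\alpha$, it switches policy at most $23dH\Lambda_K$ times and*
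$$\mathsf{Reg}(K)\le12H\sqrt{d\,\Gamma K\Lambda_K}.\tag{2}$$
*In particular, up to logarithmic factors in $K,H,d_{\max},1/\alpha$ and $1/\delta$,*
$$\mathsf{Reg}(K)=\widetilde O\left(H\sqrt{dK\Big(1+\log\max_h|\mathcal F_h|\Big)}+d^{1/2}d_{\max}^{1/4}H^{5/4}\sqrt{\frac{K(1+\log N)}{\varepsilon}}\right).\tag{3}$$

**Comparison with prior work.** The privacy claim and (3) together are Theorem 5.1 of Anonymous (2026). The table shows where the two proofs differ. Its middle column uses that paper's numbering.

| Task | Original proof | This proof |
|---|---|---|
| Eluder bound | Buckets of independent points, then sorting (Lemma B.3) | Markov's inequality and an integral |
| Concentration | All episode intervals, conditioning inside episodes (Lemma B.2) | Prefixes only, conditioning between episodes |
| Error gained in an epoch | Subadditivity, then concentration on the epoch (Lemmas D.5–D.6) | Difference of two prefix bounds |
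| From visited points to regret | A separate Azuma–Hoeffding event (Proposition D.8) | Not needed |

The explicit bounds proved there are $32dH\Lambda_K$ switches and regret $12\sqrt2H\sqrt{d\Gamma K\Lambda_K}+H\sqrt{2K\log(3H/\alpha)}$. Both are slightly larger than ours.

### 5.1 Proof Sketch

**Privacy.** We compose the at most $L$ calls, each of which is $(\varepsilon_0,0)$-DP.

**Regret.** Let $\mu_h^k$ be the law of $(s_h,a_h)$ in a fresh episode run with the policy $\pi^k$. The proof tracks two quantities:
$$S_t(f)=\max_{h\in[H]}\sum_{i\le t}\mathbb E_{\mu_h^i}[e_h(f)^2],\qquad w_k=\sum_{h=1}^H\mathbb E_{\mu_h^k}[e_h(f^k)^2].\tag{4}$$

*Step 1: The tests measure $S_t$.* With high probability, each epoch starts with an optimistic hypothesis that has $S\le4\Gamma$. The epoch continues only while $S\le34\Gamma$, and its trigger fires only if $S\ge10\Gamma$.

*Step 2: The total error is small.* Lemma 4.1 gives $\sum_kw_k\le136dH\Gamma\Lambda_K$. Each firing uses at least $6\Gamma$ of this total, so the cap $M$ is never reached.

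*Step 3: The regret is small.* Optimism gives $\mathsf{Reg}(K)\le\sqrt{KH\sum_kw_k}$.

Appendices A and B contain the complete proof.

## 6 Concluding Remarks

**Scope.** We have reproved the main theorem of Anonymous (2026). We do not treat its extension to $\ell_2$-Eluder Condition classes, where the potential bound is a hypothesis.

**Use without privacy.** Lemma 4.1 involves neither privacy nor the MDP dynamics. With the noise removed and $\omega=0$, Sections B.2–B.4 also analyze non-private lazy `GOLF` with thresholds $\beta$ and $16\beta$.

## A The Statistical Ingredient

The next lemma is the standard square-loss comparison (Agarwal et al., 2012; Jin et al., 2021). We prove it with the exponential-moment calculation of Beygelzimer et al. (2011).

**Lemma A.1** (Scores track expected errors)**.** *With probability at least $1-\alpha/12$, for all $t\le K$ and $f\in\mathcal F$,*
$$\big|\widehat{\mathcal E}_t(f)-S_t(f)\big|\le\tfrac12S_t(f)+\beta .$$

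*Proof.* Fix $h$, $t$, $u\in\mathcal F_h$ and $q\in\mathcal F_{h+1}$. Put $v=\mathcal T_hq\in\mathcal F_h$ and $y_i=r_h^i+V_q(s_{h+1}^i)\in[0,2]$. With $u$ and $v$ evaluated at $x_h^i$, let
$$X_i=(u-y_i)^2-(v-y_i)^2=(u-v)(u+v-2y_i).$$
Write $\mathbb E_i$ for expectation given the first $i-1$ trajectories and all the algorithm's noise. These determine $\pi^i$. Given also $x_h^i$, the mean of $y_i$ is $v(x_h^i)$. Since $|u+v-2y_i|\le4$,
$$m_i:=\mathbb E_iX_i=\mathbb E_{\mu_h^i}[(u-v)^2],\qquad \mathbb E_iX_i^2\le16m_i,\qquad|X_i|\le4 .$$
For $\theta=\pm1/32$, the inequality $e^z\le1+z+z^2$ on $[-1,1]$ gives $\mathbb E_ie^{\theta X_i}\le e^{\theta m_i+m_i/64}$. Therefore
$$\mathbb E\exp\Big(\sum_{i\le t}\big[\theta(X_i-m_i)-m_i/64\big]\Big)\le1 .$$
Apply Markov's inequality with both signs of $\theta$. Except with probability $2e^{-\beta/64}$,
$$\Big|\sum_{i\le t}X_i-\sum_{i\le t}m_i\Big|\le\frac12\sum_{i\le t}m_i+\frac\beta2 .\tag{5}$$
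There are at most $HKF^2$ choices of $(h,t,u,q)$, so (5) holds for all of them with probability at least $1-\alpha/12$.

Now take $q=f_{h+1}$ and write $D(u)=\sum_{i\le t}X_i$. The stage-$h$ bracket in (1) equals $D(f_h)-\min_uD(u)$. By (5) and $D(v)=0$, the minimum lies in $[-\beta/2,0]$. By (5) at $u=f_h$, the bracket thus differs from $\sum_{i\le t}\mathbb E_{\mu_h^i}[e_h(f)^2]$ by at most $S_t(f)/2+\beta$. Maximizing over $h$ preserves this bound. $\square$

## B Proof of Theorem 5.1

### B.1 Privacy

Let $U,U'$ differ only in user $j$, and fix the outputs of all earlier calls. These outputs determine the past policies, and the policy does not change during a call. The next call therefore reads a fixed list of queries $\pm\widehat{\mathcal E}_t(f)$, on data in which only trajectory $j$ differs between $U$ and $U'$. For a trigger, this list is defined by continuing the current policy through episode $K$.

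Each squared loss lies in $[0,4]$, so each of the two terms in the bracket of (1) changes by at most $4$. The query values under $U$ and $U'$ hence satisfy $|q_i-q_i'|\le8=\Delta$.

We now use the usual threshold shift (Dwork & Roth, 2014; Lyu et al., 2017). Let $\rho$ be the density of $Z_0$ and let $G(z)=\mathbb P(Z_1\ge z)$. Under $U$, the call answers $\top$ at query $\ell$ with probability
$$\int\rho(z)\,G(T+z-q_\ell)\prod_{i<\ell}\big(1-G(T+z-q_i)\big)\,\mathrm dz .$$
Replacing $(z,q)$ by $(z+\Delta,q')$ gives the corresponding probability under $U'$. It raises each argument of $G$ by an amount in $[0,2\Delta]$, so the factors $1-G$ do not decrease. By the choice of Laplace scales, each of the other two factors shrinks by a factor of at most $e^{\varepsilon_0/2}$. The all-$\bot$ outcome is handled in the same way, without the factor $G$. So the call is $(\varepsilon_0,0)$-DP.

The advanced composition theorem (Dwork et al., 2010; Dwork & Roth, 2014, Theorem 3.20) states that $L$ adaptively chosen $(\varepsilon_0,0)$-DP mechanisms are together $(\varepsilon',\delta)$-DP, where
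$$\varepsilon'=\varepsilon_0\sqrt{2L\log(1/\delta)}+L\varepsilon_0(e^{\varepsilon_0}-1).$$
Here $\varepsilon'\le\varepsilon/4+2L\varepsilon_0^2\le\varepsilon$. Padding each run to $L$ calls with constant outputs, we conclude that the transcript of answers is $(\varepsilon,\delta)$-DP.

Finally, $\mathcal M_{-j}$ is a function of this transcript and the records $(u_k)_{k\ne j}$, which $U$ and $U'$ share. This proves JDP, and is the billboard argument of Hsu et al. (2016).

### B.2 Accuracy of the Tests

Draw the noise for all $L$ calls in advance. There are at most $L(K+N+1)$ Laplace variables, and each exceeds $\omega$ in absolute value with probability at most $e^{-\omega\varepsilon_0/(4\Delta)}$. So all of them lie in $[-\omega,\omega]$ with probability at least $1-\alpha/3$. This event and that of Lemma A.1 hold together with probability at least $1-\alpha$. Fix a run on which both hold. The rest of the proof is deterministic.

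Each test compares a noisy score $\widetilde{\mathcal E}=\widehat{\mathcal E}_t(f)\pm(Z_i-Z_0)$ with a constant. The trigger fires exactly when $\widetilde{\mathcal E}\ge16\Gamma$, and the selector accepts exactly when $\widetilde{\mathcal E}\le\widetilde\beta_{\mathsf{fit}}$. On our run,
$$\tfrac12S_t(f)-\widetilde\beta_{\mathsf{fit}}\le\widetilde{\mathcal E}\le\tfrac32S_t(f)+\widetilde\beta_{\mathsf{fit}} .$$
Since $S_t(Q^\star)=0$ and $\widetilde\beta_{\mathsf{fit}}\le\Gamma$, we read off four facts:

- **(a)** The selector accepts $Q^\star$ if its scan reaches $Q^\star$.
- **(b)** If the selector accepts $f$, then $S_t(f)\le4\Gamma$.
- **(c)** If the trigger answers $\bot$ on $f$, then $S_t(f)\le34\Gamma$.
- **(d)** If the trigger fires on $f$, then $S_t(f)\ge10\Gamma$.

### B.3 Total Error and the Cap

Let $n$ be the last episode in which the trigger is queried, so that $n=K$ unless it fires $M$ times. By (a), every selector call accepts some hypothesis. For $2\le k\le n$, the hypothesis $f^k$ was therefore either accepted at time $k-1$ or retained at that time after a $\bot$. Facts (b) and (c), together with $S_0=0$, give
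$$S_{k-1}(f^k)\le34\Gamma\qquad\text{for all }k\le n.$$
Apply Lemma 4.1 at each stage, with $\phi_k=e_h(f^k)$, $\mu_k=\mu_h^k$ and $B=34\Gamma$. Summing over stages yields
$$\sum_{k\le n}w_k\le136\,dH\Gamma\Lambda_K .\tag{6}$$

Suppose an epoch $[s,t]$ uses $f$ and ends with a firing. Then $S_t(f)\ge10\Gamma$ by (d). Also $S_{s-1}(f)\le4\Gamma$, by (b) or because $s=1$. The definitions in (4) now give
$$\sum_{k=s}^tw_k\ge S_t(f)-S_{s-1}(f)\ge6\Gamma .$$
Epochs are disjoint subsets of $[n]$, so (6) allows at most $23dH\Lambda_K<M$ firings. This proves the switching bound and shows that $n=K$.

### B.4 Completing the Proof

By (a), no $f^k$ comes after $Q^\star$ in the list. Hence $V_{f_1^k}(s_1)\ge J(\pi^\star)$.

Under $\pi_f$ we have $f_h(x_h)=V_{f_h}(s_h)$, so the expected residuals telescope (Jiang et al., 2017):
$$\sum_h\mathbb E^{\pi_f}[e_h(f)(x_h)]=\sum_h\mathbb E^{\pi_f}\big[V_{f_h}(s_h)-r_h-V_{f_{h+1}}(s_{h+1})\big]=V_{f_1}(s_1)-J(\pi_f).$$
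Combining these two facts with Cauchy–Schwarz and (6),
$$\mathsf{Reg}(K)\le\sum_{k,h}\mathbb E_{\mu_h^k}[e_h(f^k)]\le\sqrt{KH\sum_{k\le K}w_k}\le12H\sqrt{d\,\Gamma K\Lambda_K}.$$
This is (2). Finally, $L=O(d_{\max}H\Lambda_K)$, so
$$\Gamma=\beta+\frac{512\sqrt{2L\log(2/\delta)}}{\varepsilon}\log\frac{3L(K+N+1)}{\alpha}=\widetilde O\Big(1+\log F+\frac{\sqrt{d_{\max}H}\,(1+\log N)}{\varepsilon}\Big).$$
Substituting into (2) and using $\sqrt{a+b}\le\sqrt a+\sqrt b$ gives (3). $\square$
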